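# Which Graphs Make Data Balancing Work? A Complete Criterion for Fairness and Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint data balancing makes the outcome independent of auxiliary factors before a model is trained. Schrouff et al. gave sufficient conditions for the resulting model to be risk-invariant and optimal under correlation shift. We give a necessary and sufficient condition, valid for every discrete causal Bayesian network, with any latent structure and any number of auxiliary factors. The condition is that the outcome d-separates the covariates in its Markov blanket from the auxiliary factors. When it fails, the balanced model is risk-invariant only on a set of parameters of measure zero. More generally, graphs fall into three types, recognizable in linear time. The type determines which guarantees hold among risk-invariance, minimax optimality, three fairness criteria, and never doing worse than chance.

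## 1 Introduction

A model that predicts an outcome $Y$ from covariates $X$ can exploit an association between $Y$ and auxiliary factors $Z$, such as the hospital where a scan was taken. Its performance may then drop when the association changes, or differ between groups. A simple remedy is to reweight or resample the training distribution $P$ until the association disappears [3, 4, 6].

**Definition 1.1 (Joint balancing [6, 10]).** The balanced version of $P$ is $Q(x,y,z)=P(x\mid y,z)P(y)P(z)$.

The known guarantees for training on $Q$ are sufficient conditions. Makar et al. [6] prove risk-invariance for one anti-causal graph. Schrouff et al. [10, Proposition 4.2] prove it whenever some statistic of $X$ is sufficient for $Y$ in $Q$ and independent of $Z$ given $Y$. Their Corollary 4.3 gives a test on $P$: the covariates should split into parts $A$ and $B$ with

$$A\perp Z\mid Y\qquad\text{and}\qquad B\perp (Y,A)\mid Z. \tag{1}$$

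They note that this test is not necessary. Puli et al. [9] show that, for cross-entropy, the model is never worse than chance if $Y\perp_Q Z\mid X$. When a graph meets none of these conditions, these results do not say what happens.

We settle the question for every graph. Our contributions are: (1) a single d-separation that is necessary and sufficient for balancing to guarantee a risk-invariant and optimal model; (2) a proof that in every other graph, invariance fails for almost all parameters; and (3) a division of the failing graphs into two types, which determines the guarantees that remain.

## 2 Preliminaries

Let $\mathcal G$ be a finite directed acyclic graph. Its nodes are a set $X$ of covariates, an outcome $Y$, a nonempty set $Z$ of auxiliary factors, and latent variables. We call $Y$ and the nodes of $X$ and $Z$ *observed*. Latent nodes without observed descendants play no role, and we assume they have been removed.

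Each node has a fixed finite state space with at least two states. Let $\Theta$ be the set of strictly positive conditional probability tables for $\mathcal G$, with Lebesgue measure. Each $\theta\in\Theta$ defines a training distribution $P$.

A model $g$ maps $x$ to a distribution $g(\cdot\mid x)$ over outcomes. The loss is cross-entropy, $\ell(q,y)=-\log q_y$, or square loss, $\ell(q,y)=\frac12\|q-e_y\|^2$. The risk under $P'$ is $R_{P'}(g)=\mathbb E_{P'}\,\ell(g(X),Y)$. For both losses, the unique minimizer of $R_Q$ is the *balanced model*

$$f(y\mid x)=Q(y\mid x).$$

### 2.1 Criteria for the balanced model

**Robustness.** As in [10], the target distributions are the correlation shifts

$$\mathcal P=\{P(x\mid y,z)\,P'(z\mid y)\,P(y)\ :\ P'(z\mid y)\text{ arbitrary}\}.$$

Define the group risks and the worst-case risk by

$$L_g(y,z)=\mathbb E[\ell(g(X),y)\mid y,z],\qquad W(g)=\max_{P'\in\mathcal P}R_{P'}(g)=\sum_yP(y)\max_zL_g(y,z).$$

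The constant model $P(Y)$ has the same risk $R_0$ throughout $\mathcal P$; this is the chance level. A model $g$ is

- *risk-invariant* if its risk is constant on $\mathcal P$, that is, if $L_g(y,z)$ does not depend on $z$;
- *minimax optimal* if it minimizes $W$ over all models;
- *never worse than chance* if $W(g)\le R_0$.

If $f$ is risk-invariant then, because $Q\in\mathcal P$, every model $g$ satisfies

$$W(g)\ge R_Q(g)\ge R_Q(f)=W(f). \tag{2}$$

So $f$ is then minimax optimal, and is the best risk-invariant model on each $P'$. This is how we read "optimal" in [10], in agreement with [6]. One cannot ask $f$ to minimize each $R_{P'}$ over all models, since that minimizer generally uses the association specific to $P'$.

**Fairness.** We consider *equalized odds*, $f(X)\perp Z\mid Y$, which is the same statement under $P$ and $Q$. On the balanced distribution we also consider *demographic parity*, $f(X)\perp_Q Z$, and *predictive parity*, $Y\perp_Q Z\mid f(X)$.

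### 2.2 Graphical framework

Delete every edge that leaves an observed node, and call the remaining connected components *blocks*. The *scope* of a block is the set of observed nodes that belong to it or are parents, in $\mathcal G$, of its nodes. Summing out the latent variables block by block gives the c-component factorization [12]

$$P(x,y,z)=\prod_{\text{blocks }K}q_K, \tag{3}$$

where $q_K$ is a function of the variables in the scope of $K$.

Let $M$ be the set of covariates that share a scope with $Y$. These are the covariates in the Markov blanket of $Y$ among the observed nodes. By (3),

$$Y\perp_P (X\setminus M)\mid M,Z. \tag{4}$$

A *trek* is a path with no repeated node and no collider $\to v\leftarrow$. Its *top* is its unique node with no parent on the path. Disjoint sets that are not joined by a trek have no common ancestor, and are therefore independent. A *$Y$–$Z$ trek* is a trek from $Y$ to a node of $Z$ that contains no other node of $Z$.

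## 3 What do the existing conditions leave undecided?

Table 1 lists six graphs. The first four are those of [10].

| Graph | Edges in addition to $Y\leftarrow U\to Z$ | Test (1) | Type (Section 4) |
|---|---|---|---|
| (a) | $Y\to X_1$, $Z\to X_2$ | passes | I |
| (b) | $X_1\to Y$, $Z\to X_2$ | fails | III |
| (c) | those of (a), $Y\leftarrow U_2\to V\leftarrow U_3\to Z$, $V\to X_3$ | fails | III |
| (d) | $Y\to X_1$, $Y\to X_2\leftarrow Z$ | fails | III |
| (e) | those of (a), $X_1\to X_2$ | fails | I |
| (f) | those of (a), $X_2\to X_1$ | fails | II |

*Table 1: Example graphs. The nodes $U,U_2,U_3,V$ are latent.*

Test (1) gives the same answer on (d), (e) and (f), yet balancing behaves differently on each. Graph (e) is that of [6], where balancing always succeeds. Reversing one edge gives (f), where we will see that invariance is lost but predictive parity survives. In (d) both are lost, and the model can be worse than chance for either loss.

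## 4 Necessary and sufficient conditions for an invariant and optimal model

This section states our results; the proofs are in Appendices A–C.

**Definition 4.1 (Types).** Consider three obstructions.

- **(O1)** Some scope contains $Y$, a covariate and a node of $Z$.
- **(O2)** Some $Y$–$Z$ trek contains a covariate.
- **(O3)** Some trek that avoids $Y$ joins a node of $M$ to a node of $Z$.

A graph has *type I* if none is present, *type II* if only (O3) is present, and *type III* if (O1) or (O2) is present.

We say that a property holds *always* if it holds for all $\theta\in\Theta$, and *almost never* if it holds only on a null set. It *can fail* if it fails on a nonempty open subset of $\Theta$.

**Theorem 4.2.** *For every graph, every choice of state spaces and both losses, the balanced model behaves as follows.*

| | Property | Type I | Type II | Type III |
|---|---|---|---|---|
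| 1 | Risk-invariant | always | almost never | almost never |
| 2 | Minimax optimal | always | can fail | can fail |
| 3 | Never worse than chance, square loss | always | can fail | can fail |
| 4 | Never worse than chance, cross-entropy | always | always | can fail |
| 5 | Equalized odds | always | almost never | almost never |
| 6 | Demographic parity | always | almost never | almost never |
| 7 | Predictive parity | always | always | almost never |
| 8 | $Y\perp_Q Z\mid X$ | always | always | almost never |

*Moreover, each failure in rows 1–4 occurs for some $\theta$ with margin at least $c/n$, where $n$ is the number of states of $Y$ and $c>0$ is an absolute constant.*

The margin is $W(f)-\min_{P'}R_{P'}(f)$ in row 1, $W(f)-\inf_gW(g)$ in row 2, and $W(f)-R_0$ in rows 3 and 4. The worst failures therefore do not fade as the graph grows.

For the question studied in [10], the theorem reduces to one test.

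**Corollary 4.3.** *The following are equivalent.*

1. *$M$ is d-separated from $Z$ given $Y$.*
2. *$\mathcal G$ has type I.*
3. *$f$ is risk-invariant and minimax optimal for all $\theta$.*
4. *$f$ is risk-invariant on a set of parameters of positive measure.*
5. *$f$ is minimax optimal for all $\theta$.*

*In this case $f(y\mid x)=P(y\mid m)$, where $m$ is the value of $M$. The type of a graph can be computed in time linear in its size.*

In type I, the hypotheses of [10, Proposition 4.2] hold with $M$ as the statistic. In any other graph, for almost every $\theta$, no statistic of $X$ satisfies them, because their conclusion is false.

Most of the work lies in necessity, which requires a counterexample inside every obstructed graph. Appendix B shows that such a graph contains a fork, a chain of colliders, or a chain with a gate controlled by $Z$. Appendix C puts explicit distributions on these subgraphs and then passes to generic parameters.

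## 5 Case study: classifying the example graphs

**Successes.** In (a) and (e), $M=\{X_1\}$ is d-separated from $Z$ by $Y$. The same is true in the causal task $X_1\to Y\to Z\to X_2$, so success is not confined to anti-causal tasks.

**A partial failure.** In (f) the scopes are $\{Y,Z\}$, $\{Y,X_1,X_2\}$ and $\{Z,X_2\}$. The only $Y$–$Z$ trek passes through $U$, so (O1) and (O2) are absent. But $X_2\in M$ is a child of $Z$, and the graph has type II. The balanced model is calibrated within each value of $Z$ under $Q$, while its risk varies between these values.

**Full failures.** In (b) and (c), the scope of the block containing $Y$ and $Z$ includes a covariate. In (d), the block $\{X_2\}$ has scope $\{X_2,Y,Z\}$. All three graphs have type III. Table 1 of [10] marks balancing as risk-invariant on (b); under correlation shift, exact invariance holds there only on a null set. If $V$ in (c) is measured and added to $Z$, the graph becomes type I.

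## 6 Related works

**Guarantees for balancing.** The closest work is [10], whose setting we adopt. Once the required independences have been read from the graph, our positive conclusions use known arguments. The invariance computation is that of [6, 10], and the cross-entropy identity behind row 4 is from [9]. Makar and D'Amour [5] observe that equalized odds implies risk-invariance. Veitch et al. [13] prove minimax optimality for purely spurious anti-causal tasks. The minimax result of [9] concerns regret within a restricted class of models, under an extra assumption, so it does not conflict with row 2. Failures on particular graphs appear in [9, 10]. What we add is the classification and its necessity for all graphs.

**Graphical completeness.** Passing from one counterexample to almost all parameters follows Meek [7]. Parity mechanisms are a standard device in completeness proofs [11]. Row 8 is equivalent to collapsibility of the $Y$–$Z$ odds ratios over $X$, for which Didelez et al. [2] give sufficient graphical conditions. Bareinboim and Pearl [1] study the related problem of recovering odds ratios under selection.

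## 7 Discussion

Under correlation shift, the causal graph determines exactly which of the criteria above joint balancing can guarantee. For risk-invariance and the fairness criteria there is no intermediate case: each holds always or almost never.

**Limitations.** The results concern the population minimizer, finite state spaces and the weights of Definition 1.1. Deterministic or symmetric mechanisms can lie in the exceptional null sets. The margin in Theorem 4.2 is a worst-case statement, and the violation at a particular $\theta$ may be small.

**Future work.** It would be useful to have the analogous classification for shifts in arbitrary causal mechanisms, and for balancing combined with regularization.

## Appendix A. Guarantees in graphs of types I and II

**Lemma A.1.** *If all interior nodes of a trek are latent, then the heads of its edges lie in one block, and its observed endpoints lie in the scope of that block.*

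*Proof.* Two consecutive edges meet at a latent node $u$. The head of each is $u$ or a child of $u$, and so lies in the block of $u$. An endpoint is a head or a parent of a head. ∎

Call a block *pure* if its scope contains $Y$, meets $Z$ and avoids $X$. Let $\mathcal G^\circ$ be $\mathcal G$ without the edges whose heads lie in pure blocks.

**Lemma A.2.** *Suppose (O1) is absent. Then (O2) is present if and only if $\mathcal G^\circ$ has a trek from $Y$ to $Z$.*

*Proof.* Take a $Y$–$Z$ trek that contains a covariate, and cut it at its covariates. Each piece has latent interior and a covariate as an endpoint. By Lemma A.1 its heads lie in a block that is not pure, so the trek survives in $\mathcal G^\circ$.

Conversely, a trek from $Y$ to $Z$ in $\mathcal G^\circ$ begins with a $Y$–$Z$ trek. If this trek had no covariate, its heads would lie in a block whose scope contains $Y$ and meets $Z$. That block is pure because (O1) is absent, so the edges would have been deleted. ∎

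**Proposition A.3.** *In types I and II, rows 4, 7 and 8 always hold. In type I, also $M\perp_PZ\mid Y$ for all $\theta$.*

*Proof.* Replace the tables of all nodes in pure blocks by uniform distributions. The resulting distribution $P^\circ$ factorizes according to $\mathcal G^\circ$. Since (O1) is absent, the scope of a block that is not pure avoids $Y$ or avoids $Z$. By (3), there are positive functions $a,b,h$ with

$$P^\circ(x,y,z)=a(x,y)\,b(x,z),\qquad P(x,y,z)=h(y,z)\,P^\circ(x,y,z).$$

In particular $P(x\mid y,z)=P^\circ(x\mid y,z)$. By Lemma A.2, $Y$ and $Z$ are independent under $P^\circ$. Hence

$$Q(x,y,z)=\frac{P(y)\,a(x,y)}{P^\circ(y)}\cdot\frac{P(z)\,b(x,z)}{P^\circ(z)},$$

which proves row 8. Thus $Q(y\mid x,z)=f(y\mid x)$. Averaging over the $x$ with a given value of $f$ yields $Q(y\mid f(X),Z)=f(y\mid X)$, which proves row 7. We also get $f(y\mid x)=P(y)P(x\mid y,z)/Q(x\mid z)$. So for cross-entropy, as in [9],

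$$L_f(y,z)=-\log P(y)-\mathrm{KL}\big(P(X\mid y,z)\,\|\,Q(X\mid z)\big)\le-\log P(y).$$

This proves row 4.

In type I, $\mathcal G^\circ$ has no trek from $M$ to $Z$. Indeed, such a trek would give (O3) if it avoided $Y$, and would otherwise contain a trek from $Y$ to $Z$. So $(M,Y)$ is independent of $Z$ under $P^\circ$, and $P(m\mid y,z)=P^\circ(m\mid y)$. ∎

**Proposition A.4.** *In any graph, if $M\perp_PZ\mid Y$, then $f(y\mid x)=P(y\mid m)$ and rows 1–6 hold for this $P$.*

*Proof.* Write $x=(m,r)$. By (4) and the hypothesis,

$$Q(m,r,y,z)=P(m,y)\,P(z)\,P(r\mid m,z).$$

Summing over $z$ shows that $f(y\mid x)=P(y\mid m)$. Summing over $r$ shows that $(M,Y)\perp_QZ$, which gives rows 5 and 6. Equalized odds makes $L_f(y,z)$ independent of $z$, which is row 1. Rows 2–4 follow from (2). ∎

## Appendix B. Subgraphs forced by the obstructions

A *subtree* is a subgraph whose underlying undirected graph is a tree. A *leaf* is a node of degree one.

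A *fork* is a subtree of $\mathcal G$ in which no node has two parents. It must contain $Y$, at least one covariate and exactly one node $Z_1$ of $Z$, with $Y$ and $Z_1$ as leaves.

A *chain* with distinct observed *terminals* $o_0,\dots,o_{k+1}$, where $k\ge0$, is a union of treks $\tau_0,\dots,\tau_k$ such that:

- $\tau_j$ joins $o_j$ to $o_{j+1}$ and has latent interior;
- $\tau_{j-1}\cap\tau_j$ is a directed path, possibly a single node, that ends at $o_j$ and contains the top of neither trek;
- treks that are not consecutive are disjoint.

Its *ends* are $o_0$ and $o_{k+1}$. By Lemma A.1, all heads of edges in a chain lie in one block, whose scope contains all the terminals.

### B.1 Minimal connecting subgraphs

**Lemma B.1.**

*(i) If a scope meets two disjoint sets $C_1,C_2$ of observed nodes, there is a chain with one end in each and no other terminal in $C_1\cup C_2$.*

*(ii) If (O1) is present, then $\mathcal G$ contains a fork, or a chain with $k\ge1$ whose ends lie in two of the sets $X,\{Y\},Z$ and whose other terminals all lie in the third.*

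*Proof.* The *classes* are $C_1,C_2$ in (i), and $X,\{Y\},Z$ in (ii). Form an auxiliary graph by replacing each edge $o\to v$, with $o$ observed, by an edge into $v$ from a new copy of $o$. A copy counts as observed and belongs to the class of its original, if any. In this graph, copies have degree one and original observed nodes have no children. Each component is a block together with copies of its observed parents.

Call a connected subgraph *closed* if each of its latent nodes has a child in it. By hypothesis some component meets every class, and every component is closed. Let $H$ be a closed subgraph that meets every class and has the fewest edges. Parents and children below refer to $H$.

*Step 1: $H$ is a tree with no latent leaf.* On a cycle, the earliest node in a topological order has two outgoing cycle edges, so it is latent. Deleting one of these edges leaves a closed subgraph on the same nodes, contradicting minimality. A latent leaf has an outgoing edge as its only edge, and could also be deleted.

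*Step 2: branching gives a fork.* Suppose a latent node $u$ has at least two children and degree at least three. After deleting any edge at $u$, the piece containing $u$ is closed, so it misses a class. Thus each component of $H-u$ contains all members in $H$ of some class. This is impossible in (i). In (ii) it forces exactly three components, each containing observed nodes of one class only.

In each component, choose a path from $u$ to an observed node as follows. If the edge leaves $u$, keep following children. At most one of the three edges enters $u$. For that edge, follow parents until reaching a copy or a parentless latent node. In the second case, Step 1 provides another child, from which we follow children. The three paths form a fork.

*Step 3: otherwise $H$ is a chain.* Now every latent node has either one child and at least one parent, or two children and no parent. Call the latter nodes and the copies *sources*. Every other node leads, along a unique directed path, to an original observed node $o$. The non-source nodes leading to $o$, including $o$, form a subtree, the *funnel* of $o$.

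Contract each funnel to its observed node, and replace each latent source and its two edges by a single edge. This gives a tree $T$ on the observed nodes of $H$, with one edge for each source.

Let $o$ be a leaf of $T$. If it is a copy, delete it from $H$; otherwise delete its funnel. What remains is closed, because a latent source loses at most one of its two children. By minimality, $o$ is the only member in $H$ of some class. In (i), $T$ therefore has at most two leaves. In (ii), three leaves would be all the nodes of $T$, but a tree on three nodes has only two leaves.

So $T$ is a path $o_0,\dots,o_{k+1}$, and its nodes lie in the classes as claimed. A copy can only be an end, where it is alone in its class. Identifying copies with their originals therefore embeds $H$ in $\mathcal G$. The descendants of the $j$-th source form a trek $\tau_j$, and these treks cover $H$. Two of them meet only by merging inside a common funnel, so $H$ is a chain. ∎

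A trek as in (O2) is itself a fork. Hence **every graph of type III contains a fork or a chain as in Lemma B.1(ii).**

### B.2 Gated chains

**Lemma B.2.** *A graph of type II contains a chain $H$ and a trek $\sigma$ with the following properties.*

1. *$o_0=Y$, and all other terminals are covariates.*
2. *$\sigma$ joins a node $Z_1\in Z$ to a node $w$ of $H$. It meets $H$ only at $w$, and its last edge points into $w$.*
3. *$w$ lies strictly below the top of $\tau_k$, on the directed path to $o_{k+1}$. Possibly $w=o_{k+1}$.*
4. *$\sigma-w$ contains a covariate, and no node of $Z$ other than $Z_1$.*

*Proof.* Call a covariate *exposed* if a trek avoiding $Y$ joins it to $Z$. By (O3), some scope contains $Y$ and an exposed covariate. Lemma B.1(i) gives a chain $H$ from $o_0=Y$ to an exposed covariate $o_{k+1}$, with no other exposed terminal. Let $K$ be the block containing its heads. Since (O1) is absent, the scope of $K$ avoids $Z$. This proves property 1.

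No $Y$–$Z$ trek uses an edge of $H$. Indeed, such a trek has latent interior because (O2) is absent, so Lemma A.1 would put a node of $Z$ in the scope of $K$.

Take a trek from $Z$ to $o_{k+1}$ that avoids $Y$, shortened so that its first node $Z_1$ is its only node in $Z$. Let $w$ be its first node in $H$, and let $\sigma$ be the part from $Z_1$ to $w$. Note that $w\neq Y$.

Choose $j$ with $w\in\tau_j$. Consider the path that runs from $o_j$ along $\tau_j$ to $w$, and then along $\sigma$ to $Z_1$. It is not a trek: for $j=0$ it would be a $Y$–$Z$ trek using an edge of $H$, and for $j\ge1$ it would expose $o_j$. Its only possible collider is $w$. So $\sigma$ points into $w$, and $w$ lies strictly below the top of $\tau_j$, on the directed path to $o_{j+1}$.

Following $\sigma$ and then this directed path exposes $o_{j+1}$, so $j=k$. This proves properties 2 and 3. Finally, $w\in K$. If $\sigma-w$ contained no covariate, Lemma A.1 would put $Z_1$ in the scope of $K$. This proves property 4. ∎

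## Appendix C. Failures in graphs of types II and III

### C.1 From one example to generic parameters

A *witness* is a Bayesian network on $\mathcal G$ with binary nodes and $P(y,z)>0$ for all $(y,z)$. Its tables may contain zeros. Its balanced model is defined on the support of $X$. For $i=1,2$, let

$$\mu_i(z)=\mathbb E_Q\big[f(1\mid X)^i\mid Z=z\big].$$

**Lemma C.1.** *Fix the state spaces of $\mathcal G$, with $n$ states for $Y$, and fix a witness.*

*(i) If one of rows 1–4 fails in the witness with margin $\delta>0$, it fails with margin at least $\delta/n$ on a nonempty open subset of $\Theta$.*

*(ii) If row 1 fails in the witness, rows 1 and 5 hold almost never.*

*(iii) If $\mu_1$ or $\mu_2$ is not constant in the witness, row 6 holds almost never. If $\mu_1$ is not constant, so do rows 7 and 8.*

*Proof. Lifting.* Split the state space of each node into two nonempty cells, labelled 0 and 1. Let each node draw its cell from the witness table, given the cells of its parents, and then draw a uniform state in that cell. This defines a point $\theta^*$ in the closure of $\Theta$.

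Let $n_0,n_1$ be the cell sizes for $Y$. Lift a binary model by applying it to the cells of the covariates and spreading each predicted probability uniformly over its cell. The balancing weights depend only on cells. So the balanced model and the chance model at $\theta^*$ are the lifts of those of the witness.

For an outcome in cell $b$, lifting changes a loss $\ell$ into $\kappa\ell+d_b$. For cross-entropy, $\kappa=1$ and $d_b=\log n_b$. For square loss, $\kappa=\frac12(1/n_0+1/n_1)$ and $d_b=\frac12(1-1/n_b)$. In both cases $\kappa\ge2/n$. Define $\mu_i$ on $\Theta$ using a fixed outcome $y_1$ in cell 1. Lifting then divides $\mu_i$ by $n_1^i$.

*Continuity.* The group risk $L_f(y,z)$ is a sum of terms $P(x\mid y,z)\,\ell(f(x),y)$. Such a term is continuous at $\theta^*$ if $P(x\mid y,z)>0$ there. Otherwise it tends to zero, because square loss is bounded and

$$f(y\mid x)\ge Q(x,y)\ge P(y)P(z)P(x\mid y,z).$$

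So $L_f$ is continuous at $\theta^*$. The same holds for $\mu_i$, since $f$ is bounded. It also holds for $R_0$, and for $L_g$ when $g$ is a fixed strictly positive model.

For row 2, choose in the witness a strictly positive $g$ with $W(f)-W(g)>\delta/2$. One exists because a near-minimizer of $W$ can be mixed with a little of the uniform model. Part (i) now follows from continuity, since every neighbourhood of $\theta^*$ meets $\Theta$ in a nonempty open set.

*Genericity.* The differences $L_f(y,z)-L_f(y,z')$ and $\mu_i(z)-\mu_i(z')$ are real analytic on the open convex set $\Theta$. A difference that is nonzero at $\theta^*$ is not identically zero on $\Theta$, by continuity. A real analytic function on a connected open set that is not identically zero has a null zero set [8].

Part (ii) follows, as row 5 implies row 1. For (iii), demographic parity makes both $\mu_i$ constant. Predictive parity gives $Q(y_1\mid f(X),Z)=Q(y_1\mid f(X))=f(y_1\mid X)$, and hence $\mu_1(z)=Q(y_1\mid z)=P(y_1)$. Row 8 implies row 7, as in Proposition A.3. ∎

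In the witnesses below, nodes outside the chosen subgraph are independent fair bits, and edges outside it have no effect.

On a chain we use *parity mechanisms*. The tops of $\tau_0,\dots,\tau_k$ carry independent bits $s_0,\dots,s_k$, and each other node is the sum modulo 2 of its parents in the chain. Then

$$o_0=s_0,\qquad o_j=s_{j-1}\oplus s_j\quad(1\le j\le k),\qquad o_{k+1}=s_k. \tag{5}$$

### C.2 Witnesses for type III

**Proposition C.2.** *Every graph of type III has a witness in which $\mu_1$ is not constant and $W(f)>R_0$ for both losses.*

*Proof.* By Appendix B.1 there are two cases.

*A fork.* Let all its nodes except $Y$ and $Z_1$ equal one fair bit $s$. Let $Y$ be $s$ flipped with probability $1/4$, and let $Z_1$ be the product of $s$ and an independent fair bit. This law factorizes along the fork. If the root is $Y$ or $Z_1$, give it its marginal law and give its child the conditional law of $s$. Otherwise the root draws $s$.

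The covariates reveal $s$ and are otherwise noise. We have $P(Y=1)=1/2$ and $P(Z_1=1)=1/4$. Given $Z_1=1$, we have $s=1$. Also

$$P(s=1\mid Y=1,Z_1=0)=\tfrac35,\qquad P(s=1\mid Y=0,Z_1=0)=\tfrac17.$$

Hence $Q(s=1\mid Y=1)=7/10$ and $Q(s=1\mid Y=0)=5/14$, so $f(1\mid s=1)=49/74$.

Under a shift that sets $Z_1=1$, the model always predicts $49/74$ for a fair outcome. This is strictly worse than chance for both losses. Moreover $\mu_1=49/74$ when $Z_1=1$, whereas the $Q$-average of $\mu_1$ is $1/2$.

*A chain as in Lemma B.1(ii).* Use (5), with $s_0,s_k\sim\text{Bernoulli}(1/4)$ and the other $s_j$ fair. Let $\bar X$ and $\bar Z$ be the parities of the terminals in $X$ and in $Z$. Then $\bar X=Y\oplus\bar Z$. Every assignment of even parity to the terminals has positive probability, so all $P(y,z)$ are positive. Both $\pi=P(Y=1)$ and $\rho=P(\bar Z=1)$ belong to $\{1/4,3/8\}$.

Given $(Y,Z)$, the vector $X$ is uniform subject to $\bar X=Y\oplus\bar Z$. This is immediate if the chain has a single covariate. Otherwise the covariates are its interior terminals, and the claim holds because $s_1,\dots,s_{k-1}$ are fair. Therefore

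$$f(y\mid x)\propto P(y)\,P(\bar Z=y\oplus\bar x).$$

Whenever $\bar Z=1$, the true outcome $y$ receives probability

$$\frac{P(y)\rho}{P(y)\rho+(1-P(y))(1-\rho)}<P(y).$$

So $W(f)>R_0$ for both losses.

Let $a_b$ be the value of $f(1\mid x)$ when $\bar x=b$, so that $a_1>\pi>a_0$. Then $\mu_1$ equals $\pi a_1+(1-\pi)a_0$ when $\bar Z=0$, and $\pi a_0+(1-\pi)a_1$ when $\bar Z=1$. These differ because $\pi\neq1/2$. ∎

### C.3 Witnesses for type II

**Proposition C.3.** *Every graph of type II has a witness in which rows 1 and 3 fail and $\mu_2$ is not constant. It also has a witness in which row 2 fails. The failures of rows 1 and 2 occur for both losses.*

*Proof.* Take $H,\sigma,w$ from Lemma B.2. Let all nodes of $\sigma-w$ equal one fair bit $t$, drawn at the top of $\sigma$. Then $Z_1=t$, and the covariates reveal $t$.

On $H$, use parity mechanisms with $s_0\sim\text{Bernoulli}(1/5)$ and the other $s_j$ fair, except at $w$. The node $w$ passes its input $s_k$ through a channel selected by $t$, and $o_{k+1}$ equals the output. We use three channels:

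- **N** outputs an independent fair bit;
- **F** flips its input with probability $1/6$;
- **A** multiplies its input by an independent fair bit.

Here $Y=s_0$ is independent of $Z$, and $Z$ is uniform. So this is a witness, and $Q=P$.

Let $D=o_1\oplus\dots\oplus o_k=Y\oplus s_k$, with $D=0$ if $k=0$. Given $s_0$ and $s_k$, the interior terminals are uniform subject to having parity $D$. So $f$ is the posterior of $Y$ given $(t,D,o_{k+1})$.

Under N, these variables carry no information on $Y$. Under F, the information is $D\oplus o_{k+1}$, which is $Y$ flipped with probability $1/6$. Under A, an output of 1 reveals $s_k$ and hence $Y$. If $k\geq1$, an output of 0 has probability $3/4$, and given this output $D$ is $Y$ flipped with probability $1/3$. Bayes' rule gives:

| Channel | Values of $f(1\mid X)$ | Probabilities given $Y=1$ | Probabilities given $Y=0$ |
|---|---|---|---|
| N | $1/5$ | $1$ | $1$ |
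| F | $5/9,\ 1/21$ | $5/6,\ 1/6$ | $1/6,\ 5/6$ |
| A, $k=0$ | $1,\ 1/9$ | $1/2,\ 1/2$ | $0,\ 1$ |
| A, $k\ge1$ | $1,\ 1/3,\ 1/9,\ 0$ | $1/4,\ 1/2,\ 1/4,\ 0$ | $0,\ 1/4,\ 1/2,\ 1/4$ |

The group risks, with natural logarithms and rounded to three decimals, are:

| Channel | Cross-entropy, $Y=1$ | Cross-entropy, $Y=0$ | Square, $Y=1$ | Square, $Y=0$ |
|---|---|---|---|---|
| N | 1.609 | 0.223 | 0.640 | 0.040 |
| F | 0.997 | 0.176 | 0.316 | 0.053 |
| A, $k=0$ | 1.099 | 0.118 | 0.395 | 0.012 |
| A, $k\ge1$ | 1.099 | 0.160 | 0.420 | 0.034 |

*First witness: N at $t=0$ and F at $t=1$.* The group risks depend on $t$, so row 1 fails. The risks under N are those of the chance model. Since $0.053>0.040$, the shift $t=1-Y$ makes the square risk exceed $R_0$, so row 3 fails. Given either value of $t$, the variable $f(1\mid X)$ has mean $1/5$. It is constant only for $t=0$, so $\mu_2$ is not constant.

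*Second witness: F at $t=0$ and A at $t=1$.* For both losses and every $k$, the strictly worst value of $t$ is 1 for $Y=1$, and 0 for $Y=0$. Let $g=f$ when $t=0$, and $g=(1-\varepsilon)f+\varepsilon e_1$ when $t=1$. This is a function of $X$, because $X$ reveals $t$.

The change strictly lowers the risk of the group $(Y,t)=(1,1)$ and leaves the groups with $t=0$ unchanged. For a small enough absolute constant $\varepsilon>0$, the risk of group $(0,1)$ stays below that of group $(0,0)$. Hence $W(g)<W(f)$, and row 2 fails. ∎

### C.4 Proofs of the main results

**Proof of Theorem 4.2.** Propositions A.3 and A.4 give all the "always" entries. Proposition C.3 and Lemma C.1 give the remaining entries for type II.

For type III, take the witness of Proposition C.2. It has $W(f)>R_0$, while $R_Q(f)\le R_0$ and $\inf_gW(g)\le R_0$. So rows 1–4 all fail, with margin at least $W(f)-R_0$. Since $\mu_1$ is not constant, Lemma C.1 gives the whole column.

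The risks compared in Propositions C.2 and C.3 come from a finite list that does not depend on the graph. The margins in the witnesses are thus at least an absolute constant $c>0$, and Lemma C.1(i) gives the bound $c/n$. ∎

**Proof of Corollary 4.3.** Theorem 4.2 shows that statements 2–5 are equivalent. Statement 1 implies $M\perp_PZ\mid Y$ for all $\theta$, so Proposition A.4 gives statement 3 and the formula for $f$.

Statement 2 implies $M\perp_PZ\mid Y$ for all $\theta$, by Proposition A.3. In a discrete Bayesian network, a conditional independence that is not implied by d-separation holds only on a null set of parameters [7]. Statement 1 follows.

The blocks, their scopes, $M$ and $\mathcal G^\circ$ are found from connected components in linear time, and this decides (O1). If (O1) is absent, Lemma A.2 reduces (O2) to whether $Y$ and $Z$ have a common ancestor in $\mathcal G^\circ$, where each node counts as its own ancestor. Finally, (O3) asks whether $M$ and $Z$ have a common ancestor in $\mathcal G-Y$. Each of these two questions takes two graph traversals. ∎
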